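# Understanding the Limits of Maximum Entropy Recursion by Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Sang and Xu (2017) interpret a deep network as a maximum entropy recursion, in which the features read by each neuron should be independent given that neuron. We determine what such a recursion can compute. For binary inputs with full support and a connected covariance graph, there are two cases. If the input is positively associated, up to flipping bits, the recursion approximates exactly the monotone predictors. Otherwise it approximates every predictor. We then measure how nearly the conditions can hold when the target is out of reach. With $s$ neurons and depth $L$, the smallest violation is $s^{-2^{\Theta(L)}}$, so width helps polynomially and depth helps doubly exponentially. In the fully connected architecture for which the recursion was proposed, the exact conditions force a linear decision boundary at every depth.

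## 1 Introduction

Deep networks fit complicated targets and still generalize. One way to explain this is to derive the network from a principle of inference. Such an explanation must pass a basic test: networks obeying the principle should still be able to represent complicated targets.

Zheng et al. (2017) propose the principle of maximum entropy (ME). They give two conditions on features under which softmax regression is to agree with the ME model. They then treat each feature as the label of a new problem of the same kind, and identify the resulting stack of logistic regressions with a deep neural network (DNN). They also discuss whether a deeper recursion comes closer to ME, and whether receptive fields matter, but give no bounds.

Earlier work covers one step of this recursion. A label with conditionally independent binary features has a linear decision boundary (see Peot, 1996). The features obey sign constraints (Pearl & Tarsi, 1986; Allman et al., 2015), and three informative features identify the model (see Allman et al., 2009). Without the conditions, stochastic sigmoid networks (Neal, 1992) approximate every conditional distribution on bits (Merkh & Montúfar, 2019), and represent every positive distribution exactly (Smirnov, 2026). We know of no published description of what is representable when the conditions hold at every neuron. This paper gives one.

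- Section 2 recalls the recursion and fixes its interpretation.
- Section 3 characterizes the predictors that an exact recursion can approximate.
- Section 4 finds the rate at which depth and width reduce the violation of the conditions.
- Section 5 applies the results to fully connected layers and to network size.

There are three contributions:

1. We prove that exact recursion is either monotone or universal, and that the input distribution decides which.
2. We prove a lower bound and give a construction which together show that the optimal violation is $s^{-2^{\Theta(L)}}$.
3. We show that exact fully connected networks are linear classifiers, and that exactness can cost exponential size even for monotone targets.

## 2 Revisiting Recursive Decomposition and Maximum Entropy

Let $X$ be the input, $v$ a label, and $T=(T_1,\dots,T_n)$ a vector of binary random features. The conditions of Zheng et al. are:

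- **Condition 1:** $v$ is independent of $X$ given $T$.
- **Condition 2:** $T_1,\dots,T_n$ are mutually independent given $v$.

The recursion imposes them first on the output, then on each of its features, and so on down to the input.

We take two classes and draw each neuron from its features using fresh randomness. Condition 1 then holds automatically. The model also includes features that are all independent given $X$ and satisfy Condition 1, since then $P(v\mid X,\text{earlier features})=P(v\mid T)$.

Our results concern these random bits, for which the conditions are stated. We do not study the further step of replacing bits by their means, and we use none of the theorems of Zheng et al.

## 3 Input Conditions for Exact Recursion

### 3.1 Review of Networks and Associated Inputs

**Definition 1 (Network).** The nodes of a network are the input bits $X_1,\dots,X_d$, followed by $s$ binary neurons. Each neuron is a function of some earlier nodes, called its parents, and of its own independent randomness. Inputs have depth 0. A neuron is one level deeper than its deepest parent, and has depth 1 if it has no parents.

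The last neuron is the output $\hat Y$, with *response* $r(x)=P(\hat Y=1\mid X=x)$. Its *error* on a target $f(x)=P(Y=1\mid X=x)$ is $E|r(X)-f(X)|$.

The error equals the total variation distance between $P(X,\hat Y)$ and $P(X,Y)$. Arbitrary receptive fields and shortcuts are allowed.

**Definition 2 (Defect).** A neuron $v$ with parents $T$ has defect
$$\delta(v)=\sum_i H(T_i\mid v)-H(T\mid v),$$
measured in nats. The defect of a network is the sum over its neurons. A neuron or network is *exact* if its defect is zero.

A neuron is exact precisely when it satisfies Condition 2. By Bayes' rule it is then a logistic regression on its parents, or a limit of such regressions. Our lower bounds allow arbitrary neurons. Our constructions use only logistic neurons and their limits.

**Definition 3 (Associated input).** A random vector $X$ is *associated* if $\operatorname{Cov}(f(X),g(X))\ge0$ for all bounded increasing $f,g$. Here *increasing* means nondecreasing in every coordinate. We call $f$ *monotone* if $f$ or $-f$ is increasing.

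Independent real variables are associated. Association is preserved by increasing maps and by joining independent associated families (Esary et al., 1967). Ferromagnetic Ising models are also associated (Fortuin et al., 1971). In contrast, three pairwise negatively correlated bits cannot be made associated by flipping bits.

### 3.2 Monotonicity and Dichotomy Theorems

**Theorem (Monotonicity Theorem).** *Let $X$ be associated. Suppose a network has $s$ neurons and depth $L$, and every neuron has defect at most $\delta$. Then some monotone $g:\{0,1\}^d\to[0,1]$ satisfies*
$$E|r(X)-g(X)|\le 49\,(s+d)^2\,\delta^{1/2^{L+1}}.$$

The proof is in Appendix A. An exact neuron must account for all the correlation between its parents. It therefore cannot give weights of opposite signs to two nonnegatively correlated parents. This keeps the enlarged family of nodes associated, up to flips, and the argument repeats.

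The next theorem shows that there is no other obstruction. The *covariance graph* joins $i$ and $j$ when $\operatorname{Cov}(X_i,X_j)\ne0$.

**Theorem (Dichotomy Theorem).** *Let $X$ have full support and a connected covariance graph. Let $\mathcal R$ be the closure of the set of responses of exact networks.*

1. *If flipping some bits makes $X$ associated, then $\mathcal R$ consists exactly of the $[0,1]$-valued monotone functions of the flipped input.*
2. *Otherwise, $\mathcal R$ contains every function $\{0,1\}^d\to[0,1]$.*

The proof is in Appendix B. For example, a single triple of pairwise negatively correlated input bits makes the recursion universal on all $d$ bits.

## 4 Approaching Maximum Entropy by Depth

On associated inputs, a nonmonotone target requires a positive defect. We now find how small this defect can be.

### 4.1 Covariance Boosting

The Monotonicity Theorem loses a square root at each layer. A power loss of this kind is real. Given two bits with a small covariance $c>0$, seven exact neurons produce a near copy of the first bit whose covariance with the second is of order $c^{5/6}$ (Lemma 6).

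A network can therefore violate Condition 2 very slightly to create a correlation of the sign it needs. It can then enlarge that correlation with no further violation.

### 4.2 Depth Reduces the Defect Doubly Exponentially

Fix $X$, a target $f$ and $\varepsilon>0$. Let $\delta^*(s,L)$ be the infimum of the defect over networks with at most $s$ neurons, depth at most $L$ and error at most $\varepsilon$.

**Theorem (Depth–Defect Theorem).** *Let $X$ be associated with full support, and suppose every monotone function has error greater than $\varepsilon$ on $f$. There is $C=C(X,f,\varepsilon)$ such that, whenever $L\ge C$ and $s\ge CL$,*
$$s^{-2^{L+3}}\;\le\;\delta^*(s,L)\;\le\;s^{-2^{L/25}}.$$
*The upper bound holds for every input with full support and every target.*

The proof is in Appendix C. The simplest instance is XOR of two independent fair bits, with any $\varepsilon<1/4$.

At a fixed sufficiently large depth, the defect decays polynomially in the size and no faster. If depth is unrestricted, the best defect with $s$ neurons is $\exp(-2^{\Theta(s)})$. Thus a deeper recursion does come closer to the ME conditions, provided its wiring can be chosen freely.

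## 5 Explaining DNN Design via Monotonicity

### 5.1 Explaining Receptive Fields

**Corollary (Fully Connected Networks).** *Let $X$ have full support. Consider an exact network in which every neuron that reads an input bit has parents exactly $X_1,\dots,X_d$. Then every set $\{x:r(x)>t\}$ is the intersection of the cube with a halfspace.*

This covers fully connected DNNs of any width and depth, without assuming association. An exact network with a nonlinear decision boundary therefore needs restricted receptive fields or shortcuts from the input.

### 5.2 Explaining Network Size

**Corollary (Exponential Size).** *There are increasing Boolean functions $f_d$ with polynomial-size Boolean circuits, defined for infinitely many $d$, with the following property. On any associated input with full support, an exact network with $\max_x|r(x)-f_d(x)|\le1/3$ has $2^{d^{\Omega(1)}}$ neurons.*

This uses known lower bounds for monotone circuits. Mikulincer & Reichman (2022) obtain separations of this kind for networks whose weights are required to be nonnegative. Here the signs are free, and Condition 2 forces the restriction. Both corollaries are proved in Appendix D.

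## 6 Conclusion and Future Work

The ME recursion is linear when fully connected. With free wiring it is monotone or universal, according to the input distribution. In the monotone case, depth overcomes the restriction at a doubly exponentially small cost.

Two questions remain. The first is the constant in the exponent $\Theta(L)$, which our bounds place between $1/25$ and $1$. The second is the optimal defect when every layer must be fully connected.

# Appendix

## A Proof of Monotonicity Theorem

For a neuron $v$ with parents $T$, write
$$\pi=P(v=1),\qquad \Delta_i=E[T_i\mid v=1]-E[T_i\mid v=0],$$
with $\Delta_i=0$ if $v$ is constant. If $v$ is exact, then
$$\operatorname{Cov}(T_i,T_j)=\pi(1-\pi)\Delta_i\Delta_j\qquad(i\ne j).\tag{1}$$
For any bits on a common probability space,
$$|\operatorname{Cov}(A,B)-\operatorname{Cov}(A',B')|\le P(A\ne A')+P(B\ne B').\tag{2}$$
Flipping a node, and adjusting its children accordingly, changes no defect.

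**Lemma 1.** *Let $0\le e\le1$. Suppose $v$ has $n$ parents, $\delta(v)\le e^2$, and $\operatorname{Cov}(T_i,T_j)\ge-2e$ for all $i\neq j$. After possibly flipping $v$, some increasing $g:\{0,1\}^n\to[0,1]$ satisfies*
$$E|P(v=1\mid T)-g(T)|\le(2+4n)\sqrt e.$$

*Proof.* Let $P$ be the law of $(T,v)$, and let $Q(t,v)=P(v)\prod_iP(t_i\mid v)$. Then $\delta(v)=D(P\|Q)$, so Pinsker's inequality gives $\mathrm{TV}(P,Q)\le e$. The two laws have the same one-dimensional marginals, and (1) holds under $Q$. Hence
$$\pi(1-\pi)\Delta_i\Delta_j\ge-3e\qquad(i\ne j).$$

Put $a=\max(0,\Delta_1,\dots,\Delta_n)$ and $b=\max(0,-\Delta_1,\dots,-\Delta_n)$. Flip $v$ if needed so that $b\le a$. If $b>0$, the two maxima occur at different indices. In all cases, $\pi(1-\pi)b^2\le3e$.

Form $Q'$ from $Q$ by giving each coordinate with $\Delta_i<0$ its unconditional mean in both classes. Changing one coordinate at a time gives
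$$\mathrm{TV}(Q,Q')\le2\pi(1-\pi)nb\le n\sqrt{3e}.$$

Let $g(t)=Q'(v=1\mid t)$. For $t\le t'$, coordinatewise comparison gives $Q'(t',1)Q'(t,0)\ge Q'(t,1)Q'(t',0)$. Thus $g$ is increasing on the support. Extend it by taking the maximum over support points below $t$, or zero if there are none.

For every $t$ we have $(1-g(t))Q'(t,1)=g(t)Q'(t,0)$. Therefore
$$E|P(v=1\mid T)-g(T)|=\sum_t\big|(1-g(t))P(t,1)-g(t)P(t,0)\big|\le2\,\mathrm{TV}(P,Q').$$
This is at most $2e+2n\sqrt{3e}\le(2+4n)\sqrt e$. ∎

*Proof of the theorem.* Put $N=s+d$ and $e_l=49N^2\delta^{1/2^{l+1}}$. We may assume $e_L<1$. Then $\sqrt\delta\le e_0\le\dots\le e_L$ and $e_{l+1}=7N\sqrt{e_l}$.

Let $\xi=(\xi_v)$ be independent uniform variables on $[0,1]$, independent of $X$. The family $(X,\xi)$ is associated. We realize the network from these variables in order of depth, flipping neurons as needed. For each node $u$ of depth $l$, we construct a bit $u^*$ that is increasing in $(X,\xi)$ and satisfies $P(u\ne u^*)\le e_l$. For inputs, take $u^*=u$.

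Let $v$ have depth $l+1$ and $n$ parents. Association gives $\operatorname{Cov}(T_i^*,T_j^*)\ge0$, so (2) gives $\operatorname{Cov}(T_i,T_j)\ge-2e_l$. Take the orientation and the function $g$ from Lemma 1, and set
$$v=\mathbf 1\{\xi_v>1-P(v=1\mid T)\},\qquad v^*=\mathbf 1\{\xi_v>1-g(T^*)\}.$$
Then $v^*$ is increasing in $(X,\xi)$, and
$$P(v\ne v^*)\le ne_l+(2+4n)\sqrt{e_l}\le e_{l+1}.$$

Finally, average $\hat Y^*$ over $\xi$ and undo any flip of the output. This gives a monotone function within $e_L$ of $r$. ∎

## B Proof of Dichotomy Theorem

Write $\operatorname{Ber}(p)$ for a fresh independent bit with mean $p$. Neurons with at most one parent are always exact.

**Lemma 2.** *(a) If some bit $Z$ makes the coordinates of $T$ conditionally independent, then a neuron drawn from $P(Z\mid T)$ is exact.*

*(b) Let nodes $A,B$ have joint probabilities $P_{ab}$ and covariance $c>0$. Put $\rho=P_{01}P_{10}/(P_{00}P_{11})$. The following neurons are exact:*
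$$\mathsf{and}(A,B)=A\wedge B\wedge\operatorname{Ber}(1-\rho),\qquad \mathsf{or}(A,B)=A\vee B\vee\operatorname{Ber}(\rho).$$

*(c) In the setting of (b), $n+1$ exact neurons in two layers compute $A\wedge B$, or $A\vee B$, except with probability $2\exp(-4cn)$.*

*Proof.* (a) The pair $(T,v)$ has the same law as $(T,Z)$.

(b) Since $c=P_{00}P_{11}-P_{01}P_{10}$,
$$1-\rho=\frac{c}{P_{00}P_{11}}\ge4c.\tag{3}$$
Given $\mathsf{and}=1$, both parents are constant. Given $\mathsf{and}=0$, their table is proportional to $(P_{00},P_{01},P_{10},\rho P_{11})$. This has determinant zero, so it is a product law. Flipping all three bits gives the claim for $\mathsf{or}$.

(c) Take $n$ copies of $\mathsf{and}(A,B)$. They are independent given $Z=A\wedge B$, so (a) supplies an exact neuron $v$ reading them. If any copy fires, then $v=Z=1$. Since $v$ and $Z$ have the same joint law with the copies,
$$P(v\ne Z)\le2P(Z=1,\ \text{no copy fires})\le2\rho^n.$$
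Now use (3). The case of $A\vee B$ follows by flipping. ∎

An *ideal circuit* starts from source bits and uses two kinds of gates: random functions of one wire, and the noiseless AND or OR of two wires with strictly positive covariance.

**Lemma 3.** *For each ideal circuit and $\varepsilon>0$, there are $\eta>0$ and $C$ with the following property. Suppose nodes of a network agree with all the sources except with probability $\eta$. Then at most $C$ additional exact neurons reproduce the circuit's output except with probability $\varepsilon$.*

*Proof.* Suppose there are $k$ gates, and all required covariances are at least $\gamma>0$. Put $\eta=\min(\varepsilon,\gamma/4)/(k+1)$.

Simulate the gates in order, using the same randomness for unary gates. While the probability of any disagreement is at most $\gamma/4$, (2) keeps each required covariance at least $\gamma/2$. Lemma 2(c) then implements the next AND or OR with additional error at most $\eta$. Its size depends only on $\gamma$ and $\eta$. A union bound completes the induction. ∎

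Let $X$ have full support. Call a function *attainable* if it is a limit of responses of ideal circuits with sources $X_1,\dots,X_d$. By Lemma 3, attainable functions belong to $\mathcal R$.

Let $S$ be the set of real functions $f$ on the cube all of whose level indicators $\mathbf 1\{f>t\}$ are attainable.

**Lemma 4.** *(a) The set $S$ is closed and contains each $X_i$. It is preserved by adding constants, multiplying by real scalars and taking level indicators.*

*(b) A $[0,1]$-valued function is attainable if and only if it lies in $S$.*

*(c) If $f,g\in S$ and $\operatorname{Cov}(f,g)>0$, then $f+g\in S$.*

*Proof.* (a) The cube is finite, so it suffices to use thresholds $t$ that are not values of $f$. If $f_n\to f$, then $\{f_n>t\}=\{f>t\}$ for large $n$. This proves closedness. The other claims follow from the definition, since negation is a unary gate.

(b) Constants are immediate. We use the following observation. Suppose two wires are independent given $X$, and their responses are nonconstant increasing functions of the same real variable $f(X)$. Then their covariance is strictly positive. It stays positive when the responses are slightly perturbed.

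Let $f$ be the nonconstant response of an ideal circuit, and let $t\in(0,1)$ not be a value of $f$. Following Moore & Shannon (1956), take the OR of $\lceil t^{-k}\rceil$ ANDs, each of $k$ fresh copies of the circuit. The observation justifies every gate. The response is
$$1-(1-f^k)^{\lceil t^{-k}\rceil},$$
which tends to $\mathbf 1\{f>t\}$ as $k\to\infty$. So $f\in S$, and closedness extends this to all attainable functions.

Conversely, let $f\in S$ take the values $t_0<\dots<t_k$ in $[0,1]$. Use separate circuits to approximate the bits
$$\mathbf 1\{f\ge t_j\}\wedge\operatorname{Ber}\!\left(\frac{t_j-t_{j-1}}{1-t_{j-1}}\right),\qquad 1\le j\le k.$$
Take their OR, which the observation permits. Then apply the unary gate $w\mapsto w\vee\operatorname{Ber}(t_0)$. In the limit, the probability of output 0 telescopes to $1-f$.

(c) Add constants so that $f,g\ge0$. For small $\eta>0$, both $\eta f$ and $\eta g$ are attainable. The OR of separate circuits for them shows that $\eta(f+g)-\eta^2fg$ is attainable. Divide by $\eta$ and let $\eta\to0$. ∎

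From now on, identify functions that differ by a constant. Then $\langle f,g\rangle=\operatorname{Cov}(f,g)$ is an inner product.

**Lemma 5.** *Let $V\subseteq S$ be a subspace of dimension at least two. If $g\in S$ is not orthogonal to $V$, then $V+\mathbb Rg\subseteq S$.*

*Proof.* Write $g=u_0+h$ with $0\ne u_0\in V$ and $h\perp V$. We may assume $h\ne0$. The set $D=\{u\in V:u+h\in S\}$ is closed and contains $u_0$.

Let $0\ne u\in D$ and $w\in V$. Lemma 4(c) gives $u+w\in D$ when $\langle u,w\rangle>0$. By closedness, this also holds when $\langle u,w\rangle=0$.

Thus $n$ tangential steps can turn $u$ through any angle $\phi$, in any plane of $V$ containing it, while multiplying its norm by $\cos(\phi/n)^{-n}\to1$. Radial steps increase the norm freely. Hence $D$ contains every vector of $V$ with norm at least $\|u\|$.

Choose $u'\in V$ with $u'\perp u$ and $\|u'\|=\|u\|$. Since $\langle u+h,u'+h\rangle=\|h\|^2>0$, we get $(u+u')/2\in D$. Its norm is $\|u\|/\sqrt2$. Iterating gives $D=V$, and scalar multiplication finishes the proof. ∎

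*Proof of the theorem.* We grow a list $g_1=X_1,g_2,\dots$ of nonzero elements of $S$ with three properties:

- All inner products within the list are nonnegative.
- Each element after the first has positive inner product with an earlier one.
- The convex cone $K$ generated by the list lies in $S$.

Consider a candidate $g\in S$ with $\langle g,g_i\rangle>0$ for some $i$. Suppose $\langle g,g_j\rangle\ge0$ for all $j$. For $f\in K$ and $a,\eta>0$, Lemma 4(c) gives $f+\eta g_i+ag\in S$. Letting $\eta\to0$ shows that $g$ can be appended. If instead some $\langle g,g_j\rangle<0$, we say that there is a *conflict*.

*A conflict implies universality.* The segment from $g_i$ to $g_j$ contains a point $u\perp g$. It is nonzero because $\langle g_i,g_j\rangle\ge0$. Points of $K$ arbitrarily near $u$ have inner products of either sign with $g$. Lemma 4 therefore gives $au+bg\in S$ for all $a\ge0$ and $b\in\mathbb R$. By symmetry, the plane spanned by $u$ and $g$ lies in $S$.

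Let $V\subseteq S$ be a maximal subspace containing this plane. By Lemma 5, it contains every element of $S$ not orthogonal to it. So it contains $g_i$, and then $X_1$, by following the list backwards. It contains every $X_j$ because the covariance graph is connected.

Hence $V$ contains $h=\sum_j2^jX_j$. Every nonconstant level indicator of $h$ lies in $S$ and is correlated with $h$, so it lies in $V$. Since $h$ is injective, these indicators span all functions.

*The candidates.* We offer them in three batches.

1. The input bits, in an order where each is adjacent to an earlier one. Flip each if needed to make that covariance positive.
2. All nonempty products of these bits. Each is a level indicator of a sum of bits.
3. All nonconstant increasing Boolean functions of these bits. Each is a level indicator of a sum of products.

A candidate in the last two batches is a nonconstant level indicator of some $f\in K$. It therefore lies in $S$ and has positive inner product with $f$, and hence with some $g_i$.

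If no conflict occurs, all increasing Boolean functions of the flipped input lie in $K$ and are nonnegatively correlated. Every increasing function is a constant plus a nonnegative combination of these. So the flipped input is associated, and $S$ contains all its monotone functions.

In case 2 a conflict must therefore occur, which proves universality. In case 1, flip first so that $X$ is associated. All candidates are then increasing, so no conflict occurs, and $\mathcal R$ contains every $[0,1]$-valued monotone function. The Monotonicity Theorem with $\delta=0$ gives the reverse inclusion. ∎

## C Proof of Depth–Defect Theorem

**Lemma 6.** *Fix $\kappa>0$. Let nodes $U,V$ have means in $[\kappa,1-\kappa]$ and covariance $c>0$, sufficiently small in terms of $\kappa$. Seven exact neurons in five layers produce $U'$ with*
$$P(U'\ne U)\le c^{1/7},\qquad\operatorname{Cov}(U',V)\ge c^{6/7}.$$

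*Proof.* Put $t=c^{1/6}$ and $p=t^3$. The constants in $\asymp$ and $O(\cdot)$ depend only on $\kappa$. Recall from Lemma 2 that $\rho<1$ is equivalent to positive covariance.

*Layer 1.* Consider a bit $Z$ of mean $p$, and two bits that are independent given $Z$, with conditional means
$$EU+(Z-p)\,t,\qquad EV+(Z-p)\,\frac{t^2}{1-p}.$$
These lie in $[\kappa/2,1-\kappa/2]$ for small $t$. By (1), the two bits have covariance $t^6=c$, so they have the law of $(U,V)$. Lemma 2(a) gives an exact neuron $v$ such that $(U,V,v)$ has this joint law. Given $v=1$, all four values of $(U,V)$ have probability $\asymp1$.

*Layer 2.* Let $z=\mathsf{and}(v,U)$ and $z'=\mathsf{and}(v,V)$. We have $\operatorname{Cov}(v,U)\asymp t^4$ and $\operatorname{Cov}(v,V)\asymp t^5$. By (3), the coins in these two gates have means $\asymp t$ and $\asymp t^2$. Hence
$$P(z=1)\asymp t^4,\qquad P(z'=1)\asymp t^5,\qquad P(z=z'=1)\asymp t^6.$$

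*Layer 3.* The pair $(z,z')$ has ratio $\rho_1\asymp t^4t^5/t^6=t^3$. Let $w_1,w_2$ be two copies of $\mathsf{or}(z,z')$. Then $P(w_1=w_2=1)\asymp t^4$, and each of the two unequal values has probability $\asymp t^3$.

*Layer 4.* The pair $(w_1,w_2)$ has ratio $\rho_2\asymp t^2$. Let
$$w=\mathsf{and}(w_1,w_2)=\big(z\vee z'\vee\operatorname{Ber}(\rho_1^2)\big)\wedge\operatorname{Ber}(1-\rho_2).$$
Since $z\le U$ and $z'\le V$,
$$\begin{aligned}P(w=1,U=1)&\asymp t^4,\\ P(w=1,U=0,V=1)&\asymp t^5,\\ P(w=1,U=0,V=0)&=O(t^6).\end{aligned}$$

*Layer 5.* The pair $(U,w)$ has ratio $\rho_3\asymp t$. Let $U'=\mathsf{or}(U,w)$. Then $P(U'\ne U)=O(t)$. Writing $U\vee w=U+w(1-U)$ gives
$$\frac{\operatorname{Cov}(U',V)}{1-\rho_3}=c+P(w=1,U=0,V=1)P(V=0)-P(w=1,U=0,V=0)P(V=1).$$
The right side is $\asymp t^5$. So the error is $O(c^{1/6})$ and the new covariance is $\asymp c^{5/6}$. Both stated bounds follow for small $c$. ∎

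**Lemma 7.** *Let $A,R$ be independent nonconstant nodes. Let $\theta>0$ be sufficiently small in terms of their means, and let $k\ge0$ be an integer. Then $A\wedge R$ can be computed except with probability $O(\theta^{1/7})$, uniformly in $k$. This takes at most $7k+\theta^{-2}+3$ neurons and $5k+3$ layers, with total defect at most $\theta^{(7/6)^k/2}$.*

*Proof.* Put $c_0=\theta^{(7/6)^k}$ and $b=c_0/(P(R=0)\operatorname{Var}A)$. Start with the neuron
$$U_0=R\vee(A\wedge\operatorname{Ber}(b)).$$
It is the limit, as $M\to\infty$, of logistic neurons with logits $\operatorname{logit}(b)+M(A-1)+2MR$. It satisfies $\operatorname{Cov}(U_0,A)=c_0$ and $P(U_0\ne R)\le b$. By Fano's inequality its defect is
$$I(R;A\mid U_0)\le H(R\mid U_0)=O(b\log(1/b))\le\sqrt{c_0}.$$
All further neurons will be exact.

While $c_j=\operatorname{Cov}(U_j,A)<\theta$, apply Lemma 6 to $(U_j,A)$ to obtain $U_{j+1}$. Since $c_{j+1}\ge c_j^{6/7}$, there are at most $k$ rounds.

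For small $\theta$, the error bounds $c_j^{1/7}$ at least double from one round to the next. Their sum is therefore at most $2\theta^{1/7}$. In particular, the means stay bounded away from 0 and 1, so one value of $\kappa$ serves in all rounds.

Finally, apply Lemma 2(c) to the last $U_j$ and $A$, with $n=\lceil\theta^{-2}\rceil$. This adds error at most $2\exp(-4/\theta)$. ∎

*Proof of the theorem. Lower bound.* By compactness, every monotone $[0,1]$-valued function has error at least $\varepsilon+\eta$ for some $\eta>0$. The Monotonicity Theorem and the triangle inequality give
$$\delta^*(s,L)\ge\left(\frac{\eta}{49(s+d)^2}\right)^{2^{L+1}}.$$
For large $s$, the base is at least $s^{-4}$.

*Upper bound.* Fix $0<q<\min_xP(X=x)$. Let $R$ be a parentless neuron of mean $q$. Call the $2d$ bits $R\wedge X_i$ and $R\wedge(1-X_i)$ its *links*.

If Boolean functions $F,G$ of $X$ can both equal 1 at the same input, then
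$$\operatorname{Cov}(RF,RG)=qE[FG]-q^2E[F]E[G]>0.$$
An ideal circuit may therefore form $R(F\wedge G)$ and $R(F\vee G)$ from $RF$ and $RG$.

Write a nonconstant Boolean function $F$ as a conjunction of clauses, one excluding each zero of $F$. Each clause has literals on distinct variables, so its partial disjunctions can be true together with the next literal. All clauses are true wherever $F=1$. Thus an ideal circuit computes $RF$ from the links.

Repeat this with independent neurons $R_1,\dots,R_n$, and take the OR of the bits $R_jF$. Each OR joins wires whose covariance is a positive multiple of $\operatorname{Var}F$. The result equals $F$ except with probability $(1-q)^n$.

Apply this to the level indicators of $f$, and combine them as in Lemma 4(b). We obtain an ideal circuit with error at most $\varepsilon/2$, whose sources are $M$ links. The circuit and $M$ depend only on $X,f,\varepsilon$.

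Build each link by Lemma 7 with $\theta=s^{-1/3}$. For large $s$, Lemma 3 completes the network with a bounded number of exact neurons and additional error at most $\varepsilon/2$. For a constant $C_1$, the network has
$$\text{size}\le M(7k+s^{2/3}+3)+C_1,\qquad\text{depth}\le5k+C_1,\qquad\text{defect}\le Ms^{-(7/6)^k/6}.$$

Take $k=\lfloor(L-C_1)/5\rfloor$. If $C$ is large, $L\ge C$ and $s\ge CL$, then the size is at most $s$. Since $(7/6)^5>2$, the defect is at most $s^{-2^{L/25}}$. ∎

## D Proof of Corollaries on DNN Design

*Proof for fully connected networks.* Call the neurons reading the input the first layer. If there are none, $r$ is constant. For a first-layer neuron, put $J=\{i:\Delta_i\ne0\}$. Its response depends only on the coordinates in $J$. By (1), the edges of the covariance graph are exactly the pairs in $J$.

*Case 1: there are no edges.* Then $|J|\le1$, so the input bits are independent. We maintain a partition of the nodes into independent groups, each containing at most one input bit.

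A new exact neuron depends almost surely only on its parents with $\Delta_i\ne0$. By (1) these are pairwise correlated, so they lie in one group. Add the neuron to that group, or to a new group if it has no such parents. It follows that $r$ depends on at most one bit.

If there is an edge, all first-layer neurons share the same set $J$. This leaves two cases.

*Case 2: $|J|=2$.* The response depends on two bits. Fix a first-layer neuron $v$ and flip input bits so that all its $\Delta_i\ge0$. The law of $X$ can then be generated by increasing functions of $v$ and independent uniform variables, so $X$ is associated. By the Monotonicity Theorem, $r$ is monotone. Every level set of a monotone function of two bits is a halfspace.

*Case 3: $|J|\ge3$.* We use the classical identification of a latent class model. Put $b_i=\sqrt{\pi(1-\pi)}\,\Delta_i$. By (1), the law of $X$ determines every product $b_ib_j$ with $i\ne j$. It therefore determines $b$ up to a sign, which we fix by flipping the neuron. For distinct $i,j,k\in J$,
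$$E\prod_{l\in\{i,j,k\}}(X_l-EX_l)=\frac{1-2\pi}{\sqrt{\pi(1-\pi)}}\,b_ib_jb_k.$$
The fraction is strictly decreasing in $\pi$. This determines $\pi$, and then all the conditional means.

So, up to flips, all first-layer neurons have the same response $g(x)$. It is a limit of logistic functions on a finite set, so its level sets are halfspaces.

The first layer is associated, since its bits are increasing functions of $g(X)$ and independent uniform variables. Apply the Monotonicity Theorem with this layer as input. The output probability is a monotone function of bits that, given $X=x$, are independent with common mean $g(x)$. Hence $r$ is a monotone function of $g$. ∎

*Proof for exponential size.* A monotone real circuit has gates of fan-in two that compute arbitrary nondecreasing real functions. Pudlák (1997) proved that, for suitable $k$, such circuits need size $2^{d^{\Omega(1)}}$ to separate graphs containing a $k$-clique from $(k-1)$-colourable graphs. Here $d$ is the number of possible edges. Tardos (1988) gave an increasing polynomial-time Boolean function $f_d$ that separates these two classes.

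Consider an exact network for $f_d$ with $s$ neurons, and run the proof in Appendix A with $\delta=0$. After flips, every neuron has all $\Delta_i\ge0$. The output is not flipped, because $r(1,\dots,1)>r(0,\dots,0)$.

On the support of its parents, each firing probability is thus a limit of logistic functions with nonnegative weights. Since $X$ has full support, for almost every fixed $\xi$ the network agrees on all inputs with a circuit of threshold gates having nonnegative weights.

Take the majority of $O(d)$ independent runs. By Hoeffding's inequality and a union bound, some choice of the randomness is correct on all $2^d$ inputs. A threshold gate with $n$ nonnegative weights can be replaced by $O(n)$ monotone real gates. This gives a monotone real circuit for $f_d$ of size $O(ds(s+d))$, so $s\ge2^{d^{\Omega(1)}}$. ∎
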